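# Gradient, Monotone or Universal: The Limits of Surrogate Training in Decentralized Neuromorphic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks (SNNs) suit power-limited platforms such as satellites, and they are usually trained with surrogate gradients or hybrid activations. However, convergence guarantees for decentralized SNN training treat these updates as stochastic gradients of a smooth objective. We determine which dynamics the updates can really produce, by classifying all bounded learning rules for a neuron. Unless a rule is a gradient or, up to sign, a monotone operator, it is universal: a finite dataset makes its mean update approximate a multiple of any prescribed vector field. We also prove a complexity dichotomy. An $\epsilon$-stationary point can be found in time polynomial in $1/\epsilon$ for gradient and monotone rules, and the problem is PPAD-complete for every other efficiently computable rule. Hybrid activation is on the hard side for every positive mask probability, already for one neuron and two time steps, although stationary points of the true spiking loss are easy to find. Its update and the loss can even be prescribed independently. Arbitrary dynamics also occur in fully trained networks of every width and depth. Finally, decentralized satellite learning with RelaySum can fail to converge on every routing tree, even when all satellites hold the same data.

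**Index Terms.** Spiking neural networks, surrogate gradients, satellite decentralized learning, convergence analysis, PPAD.

## I. Introduction

Satellites collect more data than they can download, and they have little power for processing it on board. SNNs are a natural model in this setting because their neurons exchange sparse binary spikes. The spikes also make training difficult, since a threshold has zero derivative almost everywhere. The standard remedy is the surrogate gradient [2], which keeps the threshold in the forward pass and differentiates a smooth substitute in the backward pass. Hybrid activation [3] generalizes it by using the threshold at a random fraction $p$ of the activations and the substitute at the rest.

Yang *et al.* [1] combine hybrid activation with RelaySum aggregation [4] to train SNNs across a constellation. They prove a sublinear convergence rate and use it to choose the routing tree. Their analysis assumes that each local update is an unbiased gradient of a smooth loss, and a similar premise underlies recent theory for federated SNNs [5]. The question behind these results is whether surrogate training optimizes anything, and whether its convergence can be guaranteed by any argument.

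Earlier answers fall into two groups. The first proves convergence in special settings. Nicholson [6] uses a smooth forward pass, which corresponds to $p=0$. Yin *et al.* [7] treat a two-layer network with Gaussian inputs, where suitable surrogates give descent directions and a poor one can be unstable. The second group shows that the premise can fail. Closest to our work, Gygax and Zenke [8] show by example that surrogate gradients are in general not gradients of any loss. This leaves room for a guarantee based on some weaker structure, such as a Lyapunov function or a positive correlation with the true gradient. It also leaves room for a better optimizer that finds stationary points of the same update.

We show that no such structure holds for all datasets, and that no efficient optimizer exists unless Nash equilibria can be computed efficiently. The main contributions are as follows.

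- We characterize the universal learning rules. They are exactly those that are not gradient, monotone or anti-monotone (Theorem 1).
- We determine the complexity of finding a stationary point for every efficiently computable rule (Theorem 2).
- We prove that hybrid activation is universal and PPAD-complete for one neuron (Theorem 3). Universality persists on data that a spiking neuron fits exactly, and inside fully trained networks of any size (Theorem 4).
- We give a dataset on which the algorithm of [1] stays away from stationarity on every routing tree (Theorem 5).

Theorem 1 is analogous to the Sonnenschein–Mantel–Debreu theorem on market demand [9] and to universality results for learning in games [10]. Its proof borrows the idea of extracting monomials by shrinking the inputs from Leshno *et al.* [13]. Our setting requires additional arguments, because samples enter with nonnegative weights and the same input sets both the argument and the direction of an update. Known hardness results for true gradient descent concern its trajectory [11] or exponentially small accuracy [12]. Ours holds at inverse polynomial accuracy, where true gradient descent is efficient.

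Section II describes the model, Section III classifies learning rules, and Section IV applies the classification to neuromorphic satellite learning. Section V gives two examples and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Spiking Neuron with Hybrid Activation

Consider a leaky integrate-and-fire neuron with weights $w\in\mathbb R^d$ that runs for $M$ time steps. A sample $(X,b,y)$ consists of an input matrix $X\in\mathbb R^{M\times d}$, an external current $b\in\mathbb R^M$, and a label $y$ from a finite set. The neuron receives the current
$$I=Xw+b+\xi,\qquad \xi\sim\mathcal N(0,\Sigma).$$
The covariance $\Sigma$ is nonsingular and may be arbitrarily small. The noise makes the expected loss smooth, as [1] assumes. Remark 1 dispenses with the noise, and Remark 3 and Theorem 4 dispense with the external current.

Given a leak $\beta\in[0,1]$ and a threshold $\theta>0$, the potential and the output start from $U[0]=S[0]=0$ and obey
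$$U[s]=\beta U[s-1]+I[s]-\theta S[s-1],\qquad S[s]=m_s\Theta(U[s])+(1-m_s)H(U[s]).\tag{1}$$
Here $\Theta(U)=\mathbb 1\{U>\theta\}$, and the masks $m_s$ are independent Bernoulli($p$) variables. The surrogate $H$ is nondecreasing from $0$ to $1$ and has a Lipschitz derivative. Hence $H'$ is bounded and vanishes at infinity. The choice in [1] is the sigmoid $H(U)=1/(1+e^{-\alpha(U-\theta)})$. The case $p=1$ is the ordinary surrogate gradient.

The backward pass uses $H'$ regardless of the mask. It replaces $\partial S[s]/\partial I[r]$ by
$$D_{s,r}=H'(U[s])\prod_{l=r}^{s-1}\big(\beta-\theta H'(U[l])\big)\quad\text{for } r\le s,\tag{2}$$
and by $D_{s,r}=0$ for $r>s$.

The rest of the network returns a mean error $\delta_y(S)\in\mathbb R^M$, which we take to be continuous on $[0,1]^M$. By a *lone neuron* we mean the case in which the loss is $\frac12(\sum_sS[s]-y)^2$ with $y\in\{0,\dots,M\}$. Then $\delta_y(S)=(\sum_sS[s]-y)\mathbf 1$.

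The mean update computed on a sample is $X^\top g_y(Xw+b)$, where
$$g_y(u)=\mathbb E\big[D^\top\delta_y(S)\big]\quad\text{at } I=u+\xi.\tag{3}$$
We call (3) the *hybrid rule*.

### B. General Learning Rules

**Definition 1.** A *learning rule* is a finite family $g=(g_y)$ of smooth maps $\mathbb R^M\to\mathbb R^M$ that are bounded and have bounded derivatives of every order. A *loss* is a family $\ell=(\ell_y)$ of real functions with the same regularity, at least one of which is nonconstant.

Any bounded measurable rule acquires this regularity from the noise. A dataset $\mathcal D$ is a finite multiset of samples. Its mean update and empirical loss are
$$G_{\mathcal D}(w)=\frac1{|\mathcal D|}\sum_{(X,b,y)\in\mathcal D}X^\top g_y(Xw+b),\qquad f_{\mathcal D}(w)=\frac1{|\mathcal D|}\sum_{(X,b,y)\in\mathcal D}\ell_y(Xw+b).\tag{4}$$
Training moves along $-G_{\mathcal D}$. For the lone neuron, $\ell$ may be the expected loss of the hybrid neuron or of the binary neuron used at inference. Our results apply to either choice.

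### C. Decentralized Satellite Learning

Following [1], the constellation has $N$ orbit planes with $K$ satellites each. In iteration $t$, plane $i$ starts from a model $w_i^t$ and performs $R$ rounds. In each round, every satellite takes $E$ stochastic steps with learning rate $\eta$, and the plane then averages its models. Each step uses a fresh uniform sample, fresh noise and fresh masks.

Let $w_i^{t+1/2}$ be the result. RelaySum sets
$$w_i^{t+1}=\frac1N\sum_{j=1}^Nw_j^{t-\tau_{ij}+1/2}.\tag{5}$$
The delays are determined by the routing tree and satisfy $\tau_{ii}=0$ and $0\le\tau_{ij}\le\tau_{\max}$. For $t<\tau_{\max}$, the average is over the models that have arrived. All planes start from the same point $w^0$.

## III. Theoretical Analysis

### A. Preliminaries

**Definition 2.** Let $g$ be a learning rule, and let $\nabla g_y$ denote the Jacobian of $g_y$.

1. It is a *gradient rule* if $\nabla g_y(b)$ is symmetric for all $y,b$.
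2. It is *monotone* if $v^\top\nabla g_y(b)v\ge0$ for all $y,b,v$, and *anti-monotone* if $-g$ is monotone.
3. It is *saturating* if, for almost every $v$ and all $y,b$, we have $g_y(b+tv)\to0$ as $|t|\to\infty$.

The potential of a gradient rule need not be related to the loss. Saturation expresses that a neuron far from its threshold does not learn.

**Definition 3.** A rule is *universal* if the following holds. For every dimension $d$, compact box $\mathcal K\subset\mathbb R^d$, smooth vector field $V$, integer $r\ge0$ and $\epsilon>0$, there are a dataset $\mathcal D$ and a rational $c>0$ with
$$\|G_{\mathcal D}/c-V\|_{C^r(\mathcal K)}\le\epsilon.\tag{6}$$

The factor $c$ only rescales time in the mean dynamics. A universal rule therefore reproduces every behavior that survives small $C^1$ perturbations, including hyperbolic limit cycles and hyperbolic chaotic attractors.

**Definition 4.** A point $w\in[-1,1]^d$ is *$\epsilon$-stationary* for a field $G$ if $\langle G(w),w-w'\rangle\le\epsilon$ for all $w'\in[-1,1]^d$. The problem $\mathscr P(g)$ is to find such a point for $G_{\mathcal D}$, given $\epsilon$ and a dataset with rational entries. Both $1/\epsilon$ and a bound on the magnitude of the entries are written in unary.

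We call $g$ *efficiently computable* if $g_y(u)$ can be evaluated within $\epsilon$ in time polynomial in $1/\epsilon$ and the bit length of $u$.

The class PPAD contains the problem of finding an approximate fixed point of an efficiently computable Lipschitz self-map of a cube [15]. We use one hardness result. In a polymatrix game, each player's payoff is a sum of payoffs from two-player games. A mixed profile is an $\epsilon$-well-supported equilibrium if every action played with positive probability is within $\epsilon$ of a best response.

**Theorem A** (Deligkas *et al.* [14]). For every $\epsilon<1/3$, it is PPAD-hard to find an $\epsilon$-well-supported equilibrium of a polymatrix game with two actions per player and total payoffs in $[0,1]$.

### B. Classification of Learning Rules

We first note that saturation is incompatible with monotonicity.

**Lemma 1** (*Saturating Rules*). Let $g$ be saturating and not a gradient rule, and let $\ell$ be a loss. Then $\lambda g+\mu\nabla\ell$ is not monotone for any $(\lambda,\mu)\ne(0,0)$.

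**Theorem 1** (*Classification*).

1. A learning rule is universal if and only if it is not a gradient rule, not monotone and not anti-monotone.
2. Let $g$ be saturating and not a gradient rule, and let $\ell$ be any loss. Then $g$ is universal. Moreover, for every smooth function $\Phi$, the dataset in (6) can be chosen so that also
$$\|\nabla f_{\mathcal D}/c-\nabla\Phi\|_{C^r(\mathcal K)}\le\epsilon.\tag{7}$$

Both statements are proved in Appendix A.

**Remark 1.** *By part 2, the loss places no constraint on the update. With $V=-\nabla\Phi$, for instance, training climbs the loss. For the hybrid rule, (6) with $r=0$ also holds without noise in the neuron. Indeed, the noiseless rule is bounded and continuous almost everywhere. Riemann sums therefore approximate its Gaussian average uniformly on compact sets, and the noise can be replaced by finitely many shifts of $b$.*

### C. Complexity of Reaching a Stationary Point

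Theorem 1 concerns plain training. The next result also covers momentum, adaptive learning rates and any other way of seeking a point where the update vanishes.

**Theorem 2** (*Complexity Dichotomy*). Let $g$ be an efficiently computable learning rule. If $g$ is a gradient rule or is monotone, then $\mathscr P(g)$ is solvable in polynomial time. Otherwise $\mathscr P(g)$ is PPAD-complete.

The proof is given in Appendix B.

**Remark 2.** *Gradient structure and monotonicity are the two classical sources of convergence guarantees. Theorem 2 shows that no other bounded rule admits a polynomial guarantee on all datasets, unless PPAD has polynomial-time algorithms. The same holds for randomized methods with the corresponding randomized assumption.*

## IV. Application to Neuromorphic Satellite Learning

### A. Hybrid Activation

We now locate the hybrid rule in the classification. Let $\delta_{y,M}$ denote the last component of the error.

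**Lemma 2** (*Curl of the Hybrid Rule*). The hybrid rule is saturating. If $p>0$ and $M\ge2$, then $g_y$ is not a gradient under either of the following conditions:

- (a) $\delta_{y,M}$ is strictly increasing in $S[M-1]$;
- (b) $H$ is a sigmoid and $\delta_{y,M}(0)\ne0$.

The proof is given in Appendix C. Condition (a) holds for the lone neuron with any surrogate. Condition (b) allows any downstream network and loss, provided that a silent neuron receives a nonzero error.

**Theorem 3** (*One Neuron Suffices*). Consider the lone neuron with a sigmoid surrogate and any rational parameters $\alpha,\beta,\theta,p,\Sigma$.

1. If $p=0$ or $M=1$, the hybrid rule is a gradient rule and $\mathscr P(g)$ is solvable in polynomial time.
2. If $p>0$ and $M\ge2$, the update and the loss can be prescribed independently as in (6) and (7), and $\mathscr P(g)$ is PPAD-complete.
3. If $p>0$ and $M\ge2$, then (6) can be achieved by a dataset that some noiseless binary neuron fits with zero error. The weights of this neuron may lie outside $\mathcal K$.

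The proof is given in Appendix D.

**Remark 3.** *Hardness does not depend on the external current. Feed $b$ through one more input with a trained weight $w_0$. Add copies of the sample with label $M$ whose only nonzero entry is a $1$ on this input at the last step. Its update of $w_0$ is negative throughout $[-1,1]$, and it moves no other weight. The reduction uses only three values of $b$, so $O(|\mathcal D|)$ copies force $1-w_0=O(\epsilon)$ at every $\epsilon$-stationary point. The reduction then applies with a polynomially smaller $\epsilon$.*

**Remark 4.** *In [1], [3] the steepness $\alpha$ is trained as well. Suppose it is clipped to $[\alpha_0,\alpha_1]\subset(0,\infty)$, and consider the sample $(0,-\Lambda\mathbf 1,M)$ with $\Lambda$ large. It does not move $w$. Its update of $\alpha$ is at least $e^{-O(\Lambda)}$ when $\|\xi\|_\infty\le\Lambda/2$, and is bounded on the remaining event, which has probability $e^{-\Omega(\Lambda^2)}$. Enough copies of this sample therefore drive $\alpha$ to $\alpha_0$ in the mean dynamics, and the weights then follow any prescribed field.*

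### B. Networks of Any Width and Depth

Consider a fully connected feedforward network of neurons (1) with $d+2$ inputs and one output neuron. The neurons have independent noise and masks, and no external current. The loss is the squared error of the output count, as for the lone neuron. All weights are trained and clipped to $[-1,1]$. Let $w$ be the weights from the first $d$ inputs to the first neuron of the first layer.

**Theorem 4** (*Every Architecture*). Let $p>0$ and $M\ge2$, and let $H$ be a sigmoid with $\alpha\theta\le4\beta$. Fix any depth and any widths. For every smooth field $V$ on $[-1,1]^d$ and every $\epsilon>0$, there are a dataset, a number $c>0$, and a face $\mathcal F$ of the weight cube on which $w$ is free, such that:

1. near $\mathcal F$, training pushes every weight that is fixed on $\mathcal F$ strictly towards its bound;
2. on $\mathcal F$, the mean update of $w$ is within $c\epsilon$ of $cV(w)$.

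The proof is given in Appendix E. From an open set of initial weights, the mean dynamics thus reach $\mathcal F$ in finite time and then follow the prescribed field forever, up to the stated error. For the value $\alpha=0.2$ used in [1], the hypothesis reads $\theta\le20\beta$.

### C. RelaySum-Based Training

We next pass from the mean dynamics to the stochastic algorithm of Section II-C, which does not clip the weights.

**Theorem 5** (*Non-Convergence on Every Routing Tree*). Consider the lone neuron with $d=2$, $p>0$ and $M\ge2$. There are a dataset $\mathcal D$ and a number $c>0$ with the following property. Let every satellite hold $\mathcal D$, and let $\frac12\le\|w^0\|^2\le2$.

For all $N,K,R,E$ and every routing tree, there is $\kappa>0$ such that, for all $\eta\le\kappa$ and all $T$, with probability at least $1-2T^2e^{-\kappa/\eta}$,
$$\|\nabla f_{\mathcal D}(w)\|\ge c/4\qquad\text{and}\qquad\|G_{\mathcal D}(w)\|\ge c/4$$for every model $w$ of the first $T$ iterations. The same holds for every convex combination of models from $\tau_{\max}+1$ consecutive iterations.

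The proof is given in Appendix F.

**Remark 5.** *In this instance the loss is smooth, and it is strongly convex on a box that contains the whole trajectory. The variance is bounded and the data heterogeneity is zero. With $\eta=O(T^{-1/2})$, the stated probability tends to one. The conclusion of [1, Theorem 2] therefore does not hold for hybrid activation in general. Among its assumptions, only unbiasedness fails.*

The assumptions can be restored by changing the rule. Let $\hat\ell_y(I)$ be the realized loss of the binary neuron. The classical score-function update [16], [17] is
$$X^\top\Sigma^{-1}\xi\;\hat\ell_y(Xw+b+\xi).$$
It has bounded variance, and differentiating the Gaussian density shows that its mean is the gradient of the true loss. It is thus a gradient rule. By Theorems 2 and 3, the surrogate replaces a stationarity problem that is solvable in polynomial time by a PPAD-complete one.

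## V. Illustrative Examples

### A. Four Samples That Make Training Cycle

The datasets of Theorem 1 rely on cancellation, so $c$ can be small. The underlying effect need not be small.

Take a noiseless lone neuron with $M=2$, $p=1$, $\beta=0$ and $\theta=1$, and let $H$ have constant slope $h>0$ on $[-3,2]$. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. For each $a\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$, use one sample with label $0$ and
$$I[1]=1+a^\top w,\qquad I[2]=-1+\big(Ja-(1-h)a\big)^\top w.$$

For $\|w\|_1\le1$, the spike count is $\mathbb 1\{a^\top w>0\}$. By (2), its backward derivative with respect to $w$ is $hJa$. Hence
$$G_{\mathcal D}(w)=\frac h4J\operatorname{sgn}(w).$$
This field conserves $\|w\|_1$. Every nonzero trajectory in the region circles the origin forever at constant speed.

### B. Aggregation Can Destabilize a Shared Optimum

Give two orbit planes datasets obtained from Theorem 1 with $r=1$, $\Phi=\frac12\|w\|^2$ and $V_i(w)=A_iw$, where
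$$A_1=\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad A_2=A_1^\top.$$
Adding samples with $X=0$ equalizes the two values of $c$. Adding the mirror image $(-X,b,y)$ of each sample makes the updates odd and the losses even.

For small $\epsilon$, the origin is then the unique minimizer of both losses on $[-1,1]^2$. It is a stable equilibrium for each plane training alone. However, $(A_1+A_2)/2$ has eigenvalues $3$ and $-1$, so the origin is unstable for the averaged update. This cannot happen for a gradient rule, because an average of positive definite Hessians is positive definite.

## VI. Conclusion

We classified the bounded learning rules of a neuron by the dynamics they can produce and by the complexity of their stationary points. Surrogate gradients and hybrid activation fall in the unrestricted class on both counts, and no choice of routing tree compensates for this.

These results concern worst-case data. They do not contradict the empirical success of surrogate training, and they do not exclude guarantees for special distributions or for networks that are very wide relative to the dataset. They show that a convergence theory for neuromorphic learning must either use such additional structure or change the rule.

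## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Suppose that $h=\lambda g+\mu\nabla\ell$ is monotone. Then $\phi(t)=\langle h_y(b+tv),v\rangle$ is nondecreasing. For almost every $v$, its averages over $[0,t]$ and $[-t,0]$ tend to zero, because $g$ saturates and $\ell$ is bounded. Hence $\phi\equiv0$, and so $h=0$. If $\lambda\ne0$, then $g$ is a gradient rule. If $\lambda=0$, then every $\ell_y$ is constant. Both cases are excluded. ∎

*Proof of Theorem 1.* The Jacobian of $X^\top g_y(Xw+b)$ is $X^\top\nabla g_y(Xw+b)X$. It inherits symmetry and either sign of the quadratic form. These properties pass to averages and to $C^1$ limits, which proves necessity in part 1.

We prove sufficiency in part 1 together with part 2. Let $(h^j)_j$ be the one-member tuple $(g)$ in part 1 and the pair $(g,\nabla\ell)$ in part 2. By hypothesis or by Lemma 1,
$$\text{no nontrivial linear combination of the } h^j \text{ is monotone.}\tag{8}$$
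Let $\mathcal C$ be the closure in $C^r(\mathcal K)$ of the nonnegative combinations of the tuples
$$P(X,b,y)=\big(X^\top h^j_y(Xw+b)\big)_j.$$
Let $\mathcal P_k$ be the linear space of tuples of homogeneous polynomial fields of degree $k$ whose second member, if present, is a gradient. We show by induction that $\mathcal P_k\subset\mathcal C$. Assume that this holds for all degrees below $k$.

*Step 1: Isolating degree $k$.* Taylor's formula gives, in $C^r(\mathcal K)$,
$$P(\tau X,b,y)=\sum_{l=0}^k\frac{\tau^{l+1}}{l!}Q_l(X,b,y)+O(\tau^{k+2}),$$
where
$$Q_l(X,b,y)=\big(X^\top\partial_{Xw}^{\,l}h_y^j(b)\big)_j\in\mathcal P_l$$
and $\partial_v$ denotes the derivative in direction $v$. The negatives of the terms with $l<k$ lie in $\mathcal C$. We add them, divide by $\tau^{k+1}$, and let $\tau\downarrow0$. This shows that $Q_k(X,b,y)\in\mathcal C$ for every sample.

*Step 2: Gradient fields.* Take $X=va^\top$, and put $\phi_j(t)=\langle h_y^j(b+tv),v\rangle$. Then
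$$Q_k(va^\top,b,y)=\big(\phi_j^{(k)}(0)\,(a^\top w)^k\,a\big)_j.$$
We claim that, as $y,b,v$ vary, the nonnegative combinations of the coefficient vectors $(\phi_j^{(k)}(0))_j$ fill their whole space.

Otherwise these vectors lie in a closed half-space. Then some nontrivial combination $h$ of the $h^j$ has the property that $\phi(t)=\langle h_y(b+tv),v\rangle$ satisfies $\phi^{(k)}\ge0$ on $\mathbb R$, for all $y,b,v$.

- If $k=0$, replacing $v$ by $-v$ gives $h=0$.
- If $k=1$, then $h$ is monotone.
- If $k\ge2$, then $\phi^{(k-2)}$ is bounded and convex, hence constant. Thus $\phi$ is a bounded polynomial, and $\phi'=0$.

In each case $h$ is monotone, contrary to (8). This proves the claim.

It follows that $\mathcal C$ contains $(\lambda_j(a^\top w)^ka)_j$ for all real $\lambda_j$ and all $a$. The powers $(a^\top w)^{k+1}$ span the homogeneous polynomials of degree $k+1$. Therefore $\mathcal C$ contains every tuple of homogeneous gradient fields of degree $k$. This finishes the case $k=0$, so let $k\ge1$.

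*Step 3: All fields.* Take $X=va^\top+\tau v'a'^\top$ and expand
$$Q_k(X,b,y)=Q_k(va^\top,b,y)+\tau Q'+O(\tau^2).$$
By Step 2 we may subtract the first term without leaving $\mathcal C$. Dividing by $|\tau|$ and letting $\tau\to0$ from either side gives $\pm Q'\in\mathcal C$. The first member of $Q'$ is
$$A\,(a^\top w)^ka'+kB\,(a^\top w)^{k-1}(a'^\top w)\,a,$$
where $A=\partial_v^k\langle g_y,v'\rangle(b)$ and $B=\partial_v^{k-1}\partial_{v'}\langle g_y,v\rangle(b)$. This equals
$$(A-B)(a^\top w)^ka'+B\,\nabla\big[(a^\top w)^k(a'^\top w)\big].$$
The second member of $Q'$, if present, is a gradient. Removing the gradients by Step 2 leaves the tuple with first member $\pm(A-B)(a^\top w)^ka'$ and second member zero. The fields $(a^\top w)^ka'$ span all homogeneous fields of degree $k$. It therefore suffices to find $y,b,v,v'$ with $A\ne B$.

Define the curl
$$\Omega_{v,v'}=\partial_v\langle g_y,v'\rangle-\partial_{v'}\langle g_y,v\rangle,\tag{9}$$
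so that $A-B=\partial_v^{k-1}\Omega_{v,v'}(b)$. Suppose that this vanishes for all $y,b,v,v'$. If $k=1$, then $g$ is a gradient rule.

If $k\ge2$, then $\Omega_{v,v'}$ is a bounded polynomial along each line with direction $v$, so it is constant along that line. Since $\Omega_{v,v'}=-\Omega_{v',v}$, it is also constant in direction $v'$. Green's theorem on the parallelogram $b+[0,\rho]v+[0,\rho]v'$ gives $\rho^2\Omega_{v,v'}(b)=O(\rho)$, because $g$ is bounded. Hence the curl vanishes, and again $g$ is a gradient rule. This contradiction completes the induction.

*Step 4: Conclusion.* Polynomials approximate $V$ in $C^r(\mathcal K)$ and $\Phi$ in $C^{r+1}(\mathcal K)$. Thus $V$, or the pair $(V,\nabla\Phi)$, lies in $\mathcal C$. It is within $\epsilon$ of a finite combination of tuples $P(X,b,y)$ with positive rational coefficients. Repeat each sample in proportion to its coefficient, and let $1/c$ be the sum of the coefficients. ∎

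## Appendix B: Proof of Theorem 2

*Upper bounds.* The field $G=G_{\mathcal D}$ has norm and Lipschitz constant at most some $L$ that is polynomial in the input length. Let $\Pi$ be the projection onto the cube, and put $w^+=\Pi(w-\gamma G(w))$. The projection inequality gives, for all $w'$ in the cube,
$$\langle G(w^+),w^+-w'\rangle\le2\sqrt d\,(L+1/\gamma)\,\|w^+-w\|.\tag{10}$$
Thus $\mathscr P(g)$ reduces to finding an approximate fixed point, and it lies in PPAD.

If $g$ is a gradient rule, then $G$ has a potential that varies by at most $2\sqrt dL$ on the cube. With $\gamma=1/L$, each step lowers it by at least $\frac L2\|w^+-w\|^2$. The right side of (10) therefore drops below $\epsilon$ within polynomially many steps.

If $g$ is monotone, replace $G(w)$ by $G(w)+\mu w$ with $\mu=\epsilon/(4d)$. This changes the stationarity condition by at most $\epsilon/2$. With $\gamma=\mu/(L+\mu)^2$, the step is a contraction with ratio $(1-\mu^2/(L+\mu)^2)^{1/2}$, so polynomially many steps again suffice. Both iterations tolerate inverse polynomial evaluation errors.

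*Hardness.* Let $g$ be neither a gradient rule nor monotone. We reduce from Theorem A with accuracy $1/4$.

Encode the mixed action of player $i\in\{1,\dots,n\}$ by $z_i\in[-1,1]$, where $(1+z_i)/2$ is the probability of the first action. The payoff advantage of that action is an affine function $F_i(z)=(Bz)_i+F_i(0)$. Since $|F_i|\le1$ on the cube, each row of $B$ has $\ell_1$ norm at most $1$. We must find $z$ such that
$$F_i(z)>\tfrac14\ \Rightarrow\ z_i=1,\qquad F_i(z)<-\tfrac14\ \Rightarrow\ z_i=-1.\tag{11}$$

*Step 1: A matrix decomposition.* We claim that, for a positive integer $\Lambda=O(n)$, the matrix $-(\Lambda\,\mathrm{Id}+B)$ is a nonnegative combination of $O(n^2)$ matrices $X^\top\nabla g_y(b)X$ with coefficients $O(n)$.

Choose rational $b,v,v'$ and a label for which the curl $\Omega$ in (9) is nonzero. For $X=v\mathbf e_i^\top\pm v'\mathbf e_j^\top$, the skew part of $X^\top\nabla g_y(b)X$ is
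$$\pm\tfrac\Omega2\big(\mathbf e_j\mathbf e_i^\top-\mathbf e_i\mathbf e_j^\top\big).$$
One such term for each pair $i<j$, with a coefficient $O(1)$, matches the skew part of $-B$.

The remainder is symmetric. Its off-diagonal entries are $O(1)$ and its diagonal entries are $-\Lambda+O(n)$. For a suitable $\Lambda=O(n)$, its negative is diagonally dominant with positive diagonal. The remainder is then a nonnegative combination of the matrices $-aa^\top$ with $a=\mathbf e_i$ or $a=\mathbf e_i\pm\mathbf e_j$.

Since $g$ is not monotone, there are rational $b_0,v_0$ and a label $y_0$ with $v_0^\top\nabla g_{y_0}(b_0)v_0<0$. Taking $X=v_0a^\top$ gives a positive multiple of $-aa^\top$. This proves the claim.

*Step 2: Cancelling the diagonal term.* Give each player $m=64\Lambda$ weights $w_{ik}$, and define $z=\mathsf Pw$ by $z_i=\frac1m\sum_kw_{ik}$. Put $t_k=-1+(2k-1)/m$ and
$$V_{ik}(w)=-\frac{a_{ik}}m,\qquad a_{ik}=\Lambda(z_i-t_k)+F_i(z).$$
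Then $V(w)$ equals $-\mathsf P^\top(\Lambda\,\mathrm{Id}+B)\mathsf Pw$ plus a constant vector.

Let $w$ be $\epsilon_0$-stationary for $V$, with $\epsilon_0=1/(1024\Lambda)$. This means
$$\frac1m\sum_{i,k}\big(|a_{ik}|-a_{ik}w_{ik}\big)\le\epsilon_0,\tag{12}$$
and every term of the sum is nonnegative.

Suppose that $F_i(z)>1/8$. Put $q=1/(16\Lambda)$ and $\mathcal I=\{k:t_k\le z_i+q\}$. For $k\in\mathcal I$ we have $a_{ik}>1/16$, so (12) gives $\frac1m\sum_{k\in\mathcal I}(1-w_{ik})\le16\epsilon_0$. Therefore
$$z_i\ \ge\ \frac{2|\mathcal I|}m-1-16\epsilon_0\ \ge\ \min\{1,z_i+q\}-\frac1m-16\epsilon_0\ =\ \min\{1,z_i+q\}-\frac q2.$$
This forces $z_i\ge1-q/2\ge1-1/16$. By symmetry, $F_i(z)<-1/8$ forces $z_i\le-1+1/16$.

Round every coordinate of $z$ that lies within $1/16$ of $\pm1$ to that value. Each $F_i$ changes by at most $1/16$, so the rounded profile satisfies (11).

*Step 3: Building the dataset.* By Step 1, the linear part of $V$ is a nonnegative combination of fields $Y^\top\nabla g_y(b)Yw$ with $Y=X\mathsf P$. The two samples $(\pm\tau Y,b,y)$, each with weight $1/(2\tau^2)$, contribute
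$$\frac1{2\tau}Y^\top\big[g_y(b+\tau Yw)-g_y(b-\tau Yw)\big]=Y^\top\nabla g_y(b)Yw+O(\tau\,\mathrm{poly}(n)).$$

For the constant part $V(0)$, choose rational $b_1,v_1$ and a label $y_1$ with $\nu=\langle g_{y_1}(b_1),v_1\rangle>0$. The sample $(\tau v_1V(0)^\top,b_1,y_1)$ with weight $1/(\nu\tau)$ contributes $V(0)+O(\tau\,\mathrm{poly}(n))$.

Only the values of $g$ and $\nabla g$ at three fixed rational points are needed. They can be computed to inverse polynomial accuracy, using finite differences for $\nabla g$. Carry out Step 1 with these approximations, take $1/\tau$ polynomially large, and round the weights to a common polynomial denominator, keeping the two weights of each pair equal.

In polynomial time, this yields a dataset and a number $c$ such that $|\mathcal D|$ and $1/c$ are polynomial in $n$, and $\|G_{\mathcal D}/c-V\|_1\le\epsilon_0/4$ on the cube. Every $(c\epsilon_0/2)$-stationary point of $G_{\mathcal D}$ is then $\epsilon_0$-stationary for $V$. By Step 2, it solves the game. ∎

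## Appendix C: Proof of Lemma 2

Let $q_s=\sum_{r\le s}\beta^{s-r}I[r]$ be the leaky sums of the current. The map $I\mapsto q$ is linear and invertible, and
$$U[s]=q_s-\theta\sum_{r<s}\beta^{s-1-r}S[r].$$
Along almost every direction, all $|q_s|$ tend to infinity, and hence so do all $|U[s]|$. Every nonzero entry of (2) contains a factor $H'(U[s])$, and the other factors are bounded. Dominated convergence gives saturation.

Now suppose that $g_y$ is a gradient. Convolution with a Gaussian is injective on tempered distributions, so the noiseless rule has zero curl as a distribution. Express this rule as a differential form in the coordinates $q$, with bounded coefficients $\gamma_1,\dots,\gamma_M$. Then
$$\partial_{M-1}\gamma_M=\partial_M\gamma_{M-1},\qquad\gamma_M=\mathbb E\big[\delta_{y,M}(S)H'(U[M])\big],\tag{13}$$
where the expectation is over the masks.

Translate $q_1,\dots,q_{M-2}$ to $-\infty$. The first $M-2$ outputs tend to zero, and the coefficients converge boundedly and almost everywhere. The first identity in (13) therefore persists in the limit, where $U[M-1]=q_{M-1}$ and $U[M]=q_M-\theta S[M-1]$. Write
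$$\delta(a,a')=\delta_{y,M}(0,\dots,0,a,a'),\qquad\bar\delta_a(U)=p\,\delta(a,\Theta(U))+(1-p)\,\delta(a,H(U)).$$

Let $\chi$ be a test function. By (13), the function
$$q_{M-1}\ \mapsto\ \int\gamma_M\,\chi(q_M)\,dq_M=\mathbb E\int\bar\delta_{S[M-1]}(U)\,H'(U)\,\chi(U+\theta S[M-1])\,dU$$
has a bounded distributional derivative, so it has no jump at $q_{M-1}=\theta$. The contribution of $m_{M-1}=0$ is continuous there. For $m_{M-1}=1$, the output $S[M-1]$ jumps from $0$ to $1$. Since $p>0$ and $\chi$ is arbitrary,
$$\bar\delta_1(u-\theta)H'(u-\theta)=\bar\delta_0(u)H'(u)\quad\text{for almost every }u.\tag{14}$$

Under (a), we have $\bar\delta_1>\bar\delta_0$ everywhere. Integrating (14) gives $\int(\bar\delta_1-\bar\delta_0)H'=0$, which is a contradiction.

Under (b), the left side of (14) is continuous at $u=\theta$, which forces $\delta(0,1)=\delta(0,0)$. The right side is continuous at $u=2\theta$, which forces $\delta(1,1)=\delta(1,0)$. For the sigmoid, $H'(u-\theta)/H'(u)\to e^{\pm\alpha\theta}$ as $u\to\pm\infty$. Taking both limits in (14) gives
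$$\delta(1,0)e^{-\alpha\theta}=\delta(0,0)=\delta(1,0)e^{\alpha\theta}.$$
Hence $\delta(0,0)=0$, which contradicts (b). ∎

## Appendix D: Proof of Theorem 3

The rule (3) is a Gaussian integral in the fixed dimension $M$. For each of the finitely many masks, the integrand is bounded and piecewise Lipschitz, and its discontinuities lie on finitely many Lipschitz graphs. A Riemann sum with $\mathrm{poly}(1/\epsilon)$ nodes evaluates it within $\epsilon$, so the rule is efficiently computable.

If $p=0$, the backward pass computes the true gradient of the hybrid loss. If $M=1$, every rule is a gradient rule. Part 1 now follows from Theorem 2. Part 2 follows from Lemma 2(a), Lemma 1, and Theorems 1 and 2.

For part 3, let $\mathcal O\subset\mathbb R^M$ be the open cone of currents whose leaky sums satisfy $q_1>0$ and $q_2,\dots,q_M<0$. Allow only samples with label $1$ and $X\mathbf e_1\in\mathcal O$. On any finite set of such samples, the noiseless binary neuron with weights $\Lambda\mathbf e_1$ fires exactly once when $\Lambda$ is large. It thus has zero error.

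We repeat the proof of Theorem 1 for the one-member tuple $(g_1)$ with these samples. Step 1 is unchanged, since $\mathcal O$ is a cone.

In Step 2, take $v\in\mathcal O$ and $a_1>0$. The powers of $a^\top w$ still span, because $a$ ranges over an open set. We need $\phi^{(k)}(0)$ to take both signs.

- Let $k\ge1$. If only one sign occurred, then $\phi$ would be monotone on every line with direction in $\mathcal O$. Saturation would give $\phi\equiv0$ on these lines, hence $g_1=0$, contrary to Lemma 2.
- Let $k=0$. The vector $-\mathbf e_M$ lies in the closure of $\mathcal O$, so it suffices that the last component $\mathbb E[(\sum_sS[s]-1)H'(U[M])]$ of $g_1$ takes both signs. Keep the mean of $q_M$ fixed. This component has a negative limit when the means of $q_1,\dots,q_{M-1}$ tend to $-\infty$. It has a positive limit when the mean of $q_1$ tends to $+\infty$ instead.

In Step 3, the perturbed sample is allowed for small $|\tau|$, because $\mathcal O$ is open. For suitable $b,v'$, the quantity $A-B$ is a nonzero polynomial in $v$, so it is nonzero for some $v\in\mathcal O$. Step 4 is unchanged. ∎

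## Appendix E: Proof of Theorem 4

*Continuity.* Fix the masks. The outputs of a neuron and its matrix (2) are functions of its own current. The joint density of all currents is a product of Gaussian densities, and it depends continuously on the weights, pointwise and hence in $L^1$. Given the currents, the backward pass is a polynomial in the weights with bounded coefficients. All mean updates are therefore continuous in the weights. The same argument, applied to the upper layers, shows that the mean error returned to the first layer is continuous in the outputs of that layer.

*The face.* Call the last two inputs $x'$ and $x''$. Define $\mathcal F$ by the following conditions:

- all weights above the first layer equal $1$;
- the weights on $(x',x'')$ are $(1,1)$ for the first neuron of the first layer;
- these weights are $(1,-1)$ for its other neurons.

Every sample below has label $M$.

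*Signs.* We have $0<H'\le\alpha/4\le\beta/\theta$, so each matrix (2) is nonnegative with a positive diagonal. On $\mathcal F$, the backward derivative of the output count with respect to any current is therefore positive. The output error $\sum_sS[s]-M$ is nonpositive, and it is negative with positive probability. Hence the mean backward derivative of the loss with respect to any current or output is negative.

The mean update of any upper-layer weight is negative as well. Indeed, the noise has full support, so with positive probability its presynaptic neuron exceeds the threshold while the output neuron does not.

*Realizing the field.* Set the outputs of the other first-layer neurons to zero. The first neuron then has a hybrid rule whose error is continuous and negative. By Lemma 2(b) and Theorem 1, some dataset with external currents approximates $V$ within $\epsilon/2$ for this rule.

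Convert each of its samples $(X,b,M)$ into a network sample by putting $X$ on the first $d$ inputs and setting
$$x'=\tfrac12(b-\Lambda\mathbf 1),\qquad x''=\tfrac12(b+\Lambda\mathbf 1).$$
On $\mathcal F$, these two inputs give the current $b$ to the first neuron and $-\Lambda\mathbf 1$ to the others. As $\Lambda\to\infty$, the outputs of the others tend to zero in probability, uniformly on $\mathcal F$. For large $\Lambda$, property 2 holds.

*Making the face attract.* We add three groups of samples. All of them vanish on the first $d$ inputs, so they change the update of $w$ only by rescaling $c$. Their inputs are constant over the time steps.

1. The first group consists of $(x',x'')=(-\Lambda',\Lambda')$ and $(-\Lambda',-\Lambda')$. As $\Lambda'\to\infty$, the former silences all first-layer neurons but the first, which receives zero mean current. It pushes that neuron's weight on $x''$ upwards by order $\Lambda'$, and moves the other weights on $x''$ by $o(\Lambda')$. The latter silences only the first neuron. It pushes the other weights on $x''$ downwards by order $\Lambda'$, and moves that of the first by $o(\Lambda')$. For large $\Lambda'$, the pair pushes every weight on $x''$ strictly towards its bound.
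2. The second group is the sample $(x',x'')=(1,0)$. It pushes every weight on $x'$ strictly upwards and does not move the weights on $x''$.
3. The third group is the sample $(x',x'')=(0,0)$. It pushes every upper-layer weight strictly upwards and moves no first-layer weight.

Add the groups in this order, each in enough copies to dominate the effect of all earlier samples on its own weights. No group disturbs the weights treated before it. Property 1 then holds on the compact set $\mathcal F$, and by continuity on a neighborhood of it. ∎

## Appendix F: Proof of Theorem 5

By Lemma 2(a), we may apply part 2 of Theorem 1 on $\mathcal K=[-2,2]^2$ with $r=1$ and
$$V(w)=(\|w\|^2-1)w+Jw,\qquad\Phi(w)=\tfrac12\|w\|^2,$$
where $J$ is the rotation by $\pi/2$. Choose the accuracy so that the errors in (6) and (7), and their Jacobians, have norm at most $1/32$.

Write $G=G_{\mathcal D}$. On $\mathcal K$, both $\|G(w)\|$ and $\|\nabla f_{\mathcal D}(w)\|$ are at least $c(\|w\|-1/32)$. It thus suffices to keep the relevant points within $O(\eta)$ of the annulus $\frac14\le\|w\|^2\le3$. Constants below may depend on everything except $\eta$ and $T$.

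*Consensus.* Write $x_i^t=w_i^{t+1/2}=w_i^t-\eta\Gamma_i^t$. The realized hybrid updates are bounded, so $\|\Gamma_i^t\|=O(1)$. Let
$$\mathcal W_t=\{x_j^{t-l}:1\le j\le N,\ 0\le l\le\tau_{\max}\},\qquad n_0=2\tau_{\max}+1.$$
Iterate (5) and use $\tau_{11}=0$. Up to an error $O(\eta)$, every point of $\mathcal W_{t+n_0}$ is a convex combination of $\mathcal W_t$ that puts weight at least $N^{-n_0}$ on $x_1^t$. Hence
$$\operatorname{diam}\mathcal W_{t+n_0}\le(1-N^{-n_0})\operatorname{diam}\mathcal W_t+O(\eta).$$
During the first $\tau_{\max}+n_0$ iterations, all models are within $O(\eta)$ of $w^0$. Therefore $\operatorname{diam}\mathcal W_t=O(\eta)$ for all $t\ge\tau_{\max}$.

*The average model.* Define
$$\bar w^t=\frac1Z\sum_{i,j}\sum_{l=0}^{\tau_{ij}}x_j^{t-l},\qquad Z=\sum_{i,j}(1+\tau_{ij}).$$
For $t>\tau_{\max}$, the inner sums telescope, and (5) gives
$$\bar w^t-\bar w^{t-1}=\frac1Z\sum_{i,j}\big(x_j^t-x_j^{t-1-\tau_{ij}}\big)=-\frac{N\eta}Z\sum_i\Gamma_i^t.$$
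Every model of iteration $t$ is within $O(\eta)$ of $\bar w^{t-1}$, and $G$ is Lipschitz. Conditionally on the past, $\Gamma_i^t$ therefore has mean $RE\,G(\bar w^{t-1})+O(\eta)$.

*Drift.* Let $\rho_t=\|\bar w^t\|^2$. While $\rho_{t-1}\in[\frac14,3]$, the increment $\rho_t-\rho_{t-1}$ is $O(\eta)$, and its conditional mean is
$$-\frac{2N^2RE\,\eta}Z\,\big\langle\bar w^{t-1},G(\bar w^{t-1})\big\rangle+O(\eta^2).$$
We have $\langle w,V(w)\rangle=\|w\|^2(\|w\|^2-1)$. For small $\eta$ and some $c_1>0$, the conditional mean is thus at least $c_1\eta$ when $\rho_{t-1}\in[\frac14,\frac12]$, and at most $-c_1\eta$ when $\rho_{t-1}\in[2,3]$.

*Exit probability.* Let $\Delta_t$ be the centered increment of $\rho_t$, set to zero after the first exit from $[\frac14,3]$. Then $|\Delta_t|\le C\eta$ for a constant $C$.

If the exit is downwards, consider the steps since $\rho$ was last at least $3/8$. If it is upwards, consider the steps since $\rho$ was last at most $5/2$. In either case, $\rho$ moves by at least $1/8$ against the drift. If this takes $k$ steps, the corresponding sum of the $\Delta_t$ has absolute value at least $\frac18+c_1\eta k$.

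For a fixed starting time and a fixed $k$, Azuma's inequality bounds the probability of this event by
$$2\exp\Big(-\frac{(1/8+c_1\eta k)^2}{2kC^2\eta^2}\Big)\le2\exp\Big(-\frac{c_1}{4C^2\eta}\Big).$$
There are at most $T^2$ such pairs. Outside these events, $\bar w^t$ stays in the annulus, and every model and convex combination in the statement is within $O(\eta)$ of it. Taking $\kappa$ small enough completes the proof. ∎
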